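# Shrinking the Leader in Linear Prediction: Tight Rates for Every Convex Constraint Set

Claude

*Autonomous unpublished manuscript*

## Abstract

On the Euclidean ball, the linear worst-case regret of follow the leader (FTL) can be repaired by multiplying its prediction by a scalar. Huang, Lattimore, György and Szepesvári showed that this gives $O(\sqrt n)$ regret and preserves logarithmic regret on easy data. We determine how far such repairs can go.

For every convex body, the best regret of a rescaled leader is of order $\sqrt n$ plus $n$ times the diameter of the largest cap of depth $1/n$. In particular, it is $O(\sqrt n)$ if and only if the body is strongly convex. If the leader may be moved in any direction that enters the body at an angle bounded away from zero, the best regret is of order $(n\sum_{t\le n}\beta(1/t)^2)^{1/2}$. Here $\beta(\delta)$ is the length of the longest chord that leaves the boundary with slope at most $\delta$. On $\ell_p$ balls this gives a phase transition at $p=3$, where the rate is $\sqrt{n\log n}$. Finally, we construct curved bodies on which combining all earlier leaders is no better than rescaling the latest one.

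## 1 Introduction

Online learning provides guarantees for arbitrary data, and the algorithms that attain them are cautious by design. Follow the leader (FTL), which predicts whatever has done best so far, sits at the other extreme. It needs only an offline optimizer and is often excellent on benign data, but its worst-case regret is linear. It is natural to ask how small a change makes it safe.

Huang et al. (2017) studied FTL with linear losses. They proved that its regret on a strongly convex constraint set is logarithmic whenever the average loss vector stays away from zero. For other data they offered two remedies. The first combines FTL with a regularized algorithm that runs on the whole set. The second, follow the shrunken leader (FTSL), only multiplies the leader by a scalar. It retains the logarithmic rate and has $O(\sqrt n)$ regret on every sequence, but it was given only for the ball (and for ellipsoids in the journal version).

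In this paper we find the limits of the second remedy. We first allow the scalar to be any function of the past and compute the minimax regret, up to constants, for every convex body. It follows that the guarantees of FTSL extend to the strongly convex sets and to no others. We then allow shrinkage towards a moving target and, more generally, any correction that is not almost parallel to the boundary. Again we obtain matching bounds for every body. This freedom does help: on $\ell_p$ balls with $2<p<3$ it lowers the regret from $n^{1-1/p}$ to $\sqrt n$. From $p=3$ on, however, $\sqrt n$ is out of reach. Lastly, we show that in high dimension nothing is gained by using earlier leaders as targets. Gradient descent has $O(\sqrt n)$ regret on all these sets (Zinkevich, 2003), so the lower bounds measure the price of relying on shrinkage.

The positive side of the first result is essentially known. Abernethy et al. (2018) observed that regularizing with the squared gauge of the set amounts to rescaling the leader, and Molinaro (2020) showed that this regularizer is strongly convex when the set is. The rate $n^{1-1/p}$ is familiar from uniformly convex regularizers (Srebro et al., 2011). Mhammedi (2022) obtained $\tilde O(\sqrt{n/\lambda})$ regret on $\lambda$-strongly convex sets from two rescaled leaders, one of which is restarted. Kerdreux et al. (2021) and Tsuchiya and Ito (2024) gave rates on uniformly convex sets under assumptions on the data. Aggarwal (2026) proved lower bounds for learners confined to the hull of a ball and their oracle replies, using polytopes and nonlinear losses. To our knowledge, the lower bounds below and the moving-target rate are new. Borrowed techniques are credited where they appear.

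## 2 Preliminaries, linear prediction and shrinkage

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm on $\mathbb R^d$, and $B$ is its unit ball. The constraint set $\mathcal W$ is compact and convex, with
$$\rho B\subseteq\mathcal W\subseteq B\qquad\text{for some }\rho>0 .$$
Any convex body can be translated and scaled into this form, with any interior point as the origin. Our constants depend on $\rho$ but not otherwise on $d$.

In round $t=1,\dots,n$ the learner picks $w_t\in\mathcal W$, sees $f_t\in B$, and loses $\langle f_t,w_t\rangle$. We call $g_t=-f_t$ a *step* and write $S_t=g_1+\dots+g_t$, with $S_0=0$. The support function $\Phi(S)=\max_{w\in\mathcal W}\langle S,w\rangle$ is convex and 1-Lipschitz, and $\rho\|S\|\le\Phi(S)\le\|S\|$. A maximizer in its definition is a *leader* of $S$. The regret is
$$R_n=\sum_{t=1}^nZ_t,\qquad Z_t=\Phi(S_t)-\Phi(S_{t-1})-\langle g_t,w_t\rangle .$$

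Let $v_t$ be a leader of $S_t$, with ties broken by the learner. FTL predicts $w_t=v_{t-1}$. We study two larger classes of rules.

- A **rescaling** rule predicts $w_t=\sigma_tv_{t-1}\in\mathcal W$ for some real $\sigma_t$.
- An **$\alpha$-inward** rule predicts any $w_t\in\mathcal W$ with
$$\langle S_{t-1},v_{t-1}-w_t\rangle\ge\alpha\|S_{t-1}\|\,\|v_{t-1}-w_t\| .$$

Rescaling rules are $\rho$-inward. A rule $w_t=\sigma_tv_{t-1}+(1-\sigma_t)k_t$ with $\sigma_t\in[0,1]$ is $\alpha$-inward if its targets satisfy $k_t+2\alpha B\subseteq\mathcal W$. The second class therefore contains every mixture of FTL with an algorithm that stays in a compact subset of the interior.

Rules know $\mathcal W$ and $n$, and may randomize and use the entire past. We write $V_n^{\rm res}$ and $V_n^\alpha$ for the minimax expected regret within the two classes.

### 2.1 Support functions and chords

If $v$ is a leader of $S$ and $v'$ is a leader of $S+g$, their optimality gives
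$$\langle g,v\rangle\le\Phi(S+g)-\Phi(S)\le\langle g,v'\rangle,\qquad \langle S,v-v'\rangle\le\langle g,v'-v\rangle. \tag{1}$$
In particular $0\le Z_t\le2$ for FTL. In that case $Z_t$ is the Bregman divergence term in the regret identity of Huang et al. (2017). We call a step *radial* if $S_{t-1}$ and $g_t$ are nonnegative multiples of the same unit vector.

**Proposition 2.1.** *The following hold for every rule.*

*(a) A radial step has $Z_t\ge0$.*

*(b) On some sequence, $\mathbb E R_n\ge\rho\sqrt n/2$.*

*(c) Suppose that $0\le\Phi-P\le a$ on $nB$, and that $P(S_t)-P(S_{t-1})\le\langle g_t,w_t\rangle+b$ for all $t>\tau$, where $b\ge0$. Then $\sum_{t>\tau}Z_t\le a+nb$.*

*Proof.* In (a), $Z_t=\Phi(g_t)-\langle g_t,w_t\rangle$. For (b), multiply a fixed unit vector by independent random signs. Then $\mathbb ER_n\ge\rho\,\mathbb E\|S_n\|\ge\rho\sqrt n/2$ by Khintchine's inequality. Part (c) follows by telescoping. ∎

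A *chord* is a triple $(u,v,w)$ in which $u$ is a unit vector, $v$ is a leader of $u$, and $w\in\mathcal W$. Its *length* is $\ell=\|v-w\|$ and its *depth* is $\langle u,v-w\rangle\in[0,\ell]$. The chords form a compact set, so we may define
$$\varepsilon(h)=\max\{\ell:\text{depth}\le h\},\qquad \beta(\delta)=\max\{\ell:\text{depth}\le\delta\ell\}.$$
Both functions are nondecreasing and at most 2, and $\beta(1)=\operatorname{diam}\mathcal W\ge2\rho$. Up to a factor of 2, $\varepsilon(h)$ is the largest diameter of a cap of depth $h$. At zero, both functions tend to the length of the longest segment in the boundary.

A convex body is $\lambda$-strongly convex if and only if it lies in the ball $v-u/\lambda+B/\lambda$ for every unit vector $u$ and every leader $v$ of $u$ (Vial, 1982). Equivalently, every chord has depth at least $\lambda\ell^2/2$. This is the same as $\varepsilon(h)\le\sqrt{2h/\lambda}$ for all $h$, and it implies $\beta(\delta)\le2\delta/\lambda$.

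A long, shallow chord forces a large second difference of $\Phi$.

**Proposition 2.2.** *Let $(u,v,w)$ have length $\ell>0$ and depth at most $\delta\ell$, and put $e=(w-v)/\ell$. For all $y,s\ge0$,*
$$\Phi(yu+se)+\Phi(yu-se)-2\Phi(yu)\ge(s-y\delta)\ell .$$

*Proof.* Bound the first term from below by $\langle yu+se,w\rangle$ and the second by $\langle yu-se,v\rangle$, and use $\Phi(yu)=y\langle u,v\rangle$. ∎

## 3 Worst-case analysis of shrinkage

Whenever a construction below uses fewer than $n$ rounds, it is padded with zero steps.

### 3.1 Shrinking towards a fixed point

The regret of rescaling is determined by a single value of $\varepsilon$.

**Theorem 3.1.** *For every $\mathcal W$ and $n$,*
$$\frac{\rho^2}{400}\bigl(n\varepsilon(1/n)+\sqrt n\bigr)\le V_n^{\rm res}\le2n\varepsilon(1/n)+\sqrt n .$$

Since $\varepsilon$ is monotone and bounded, $\varepsilon(1/n)=O(n^{-1/2})$ is equivalent to $\varepsilon(h)\le C\sqrt h$ for some $C$ and all $h$. This gives the following consequence.

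**Corollary 3.2.** *$V_n^{\rm res}=O(\sqrt n)$ if and only if $\mathcal W$ is strongly convex, and $V_n^{\rm res}=o(n)$ if and only if $\mathcal W$ is strictly convex.*

For the lower bound we make the steps orthogonal to the leader, as Abernethy et al. (2008) do on the ball, so that the scalar has no effect. We also keep the cumulative sum in the flattest direction by bouncing it between two rays.

*Proof of Theorem 3.1.* Put $r=n\varepsilon(1/n)\le2n$.

*Upper bound.* Let $\sigma(y)=\min\{1,(y-r)_+/\sqrt n\}$ and $\phi(y)=\int_0^y\sigma$, and predict
$$w_t=\sigma(\Phi(S_{t-1}))\,v_{t-1}.$$
If the scalar is positive, then $S=S_{t-1}$ has norm greater than $r$. We claim that in this case $\ell=\|v_t-v_{t-1}\|\le r/n$.

By (1), the chord $(S/\|S\|,v_{t-1},v_t)$ has depth at most $\ell/\|S\|$. If $\ell>r/n$, move its far endpoint towards $v_{t-1}$ until its length is $\min\{\ell,\|S\|/n\}$. The new chord is longer than $r/n=\varepsilon(1/n)$ and has depth at most $1/n$, a contradiction.

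Let $P=\phi\circ\Phi$. Since $\sigma$ is $n^{-1/2}$-Lipschitz, (1) and the claim give
$$P(S_t)-P(S_{t-1})\le\sigma(\Phi(S_{t-1}))\langle g_t,v_t\rangle+\frac1{2\sqrt n}\le\langle g_t,w_t\rangle+\frac rn+\frac1{2\sqrt n}.$$
Moreover $0\le\Phi-P\le r+\sqrt n/2$, so Proposition 2.1(c) yields the bound.

*Lower bound.* By Proposition 2.1(b) it suffices to prove $V_n^{\rm res}\ge\rho^2r/310$. The same proposition settles the case $r<20/\rho$. We may thus assume $\delta:=1/r\le\rho/20$, which forces $n\ge10$.

Take a chord $(u,v,w)$ of length $\ell=r/n$ and depth at most $1/n=\delta\ell$. Proposition 2.2 with $y=1$ and $s=2\delta$ gives a second difference of at least $1/n$. The function $\Phi$ is continuous, and it is differentiable on a dense set. Hence there are points of differentiability $\theta_0,\theta_1$ with $\|\theta_i-u\|\le5\delta/2$ and
$$\Phi(\theta_0)+\Phi(\theta_1)-2\Phi\bigl(\tfrac12(\theta_0+\theta_1)\bigr)\ge\frac1{2n}.$$
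Let $x_i$ be the unique leader of $\theta_i$. Applying the first inequality of (1) from each $\theta_i$ to the midpoint gives
$$\langle\theta_0-\theta_1,x_0-x_1\rangle\ge1/n. \tag{2}$$

We have $7/8\le\|\theta_i\|\le9/8$ and $\langle\theta_{1-i},x_i\rangle\ge\Phi(\theta_i)-5\delta\ge\rho/2$. The numbers $a_i=\Phi(\theta_i)/\langle\theta_{1-i},x_i\rangle$ therefore satisfy $|a_i-1|\le10\delta/\rho\le1/2$.

The step from $y\theta_i$ to $a_iy\theta_{1-i}$ is orthogonal to $x_i$, and its norm is at most $y(\frac98|a_i-1|+5\delta)\le17y\delta/\rho$. Two such steps lead from $y\theta_0$ to $a_0a_1y\theta_0$. Both numerators in the next display are nonnegative, so (2) gives
$$a_0a_1=\Bigl(1+\frac{\langle\theta_0,x_0-x_1\rangle}{\langle\theta_0,x_1\rangle}\Bigr)\Bigl(1+\frac{\langle\theta_1,x_1-x_0\rangle}{\langle\theta_1,x_0\rangle}\Bigr)\ge1+\frac8{9n}.$$

The sequence first moves radially to $y_0\theta_0$, where $y_0=\rho r/60$. This takes at most $n/4$ rounds. It then makes pairs of steps as above, stopping after $\lceil n/4\rceil$ pairs or as soon as a pair ends with $y>2y_0$. Each of these steps starts with $y\le3y_0$ and so has norm at most $51/60$. In total at most $n$ rounds are used, and the final value of $y$ is at least $11y_0/9$.

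The radial steps contribute nonnegative regret. Afterwards every rescaling rule has $\langle g_t,w_t\rangle=0$. Hence
$$R_n\ge\tfrac29\,y_0\,\Phi(\theta_0)\ge\rho^2r/310. \qquad∎$$

### 3.2 Shrinking towards a moving target

The zigzag above is predictable, and a moving target can profit from it. For inward rules the answer is indeed different, and it involves all scales at once. Put
$$Q_n=\sum_{t=1}^n\beta(1/t)^2 .$$

**Theorem 3.3.** *There is an absolute constant $c>0$ such that for every $\mathcal W$, every $n$ and every $0<\alpha\le\rho/4$,*
$$c\,\alpha^2\sqrt{nQ_n}\le V_n^\alpha\le10\rho^{-3/2}\sqrt{nQ_n}.$$
*The upper bound is attained by shrinking the leader towards targets in $\frac\rho2B$. In particular, $V_n^\alpha=O(\sqrt n)$ if and only if $\sum_{t\ge1}\beta(1/t)^2<\infty$.*

Thus, once the target can range over a small ball, enlarging its range to any compact subset of the interior changes only the constant.

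In both halves of the proof we write $\beta_j=\beta(2^{-j})$ and $\Sigma_n=\sum_{1\le2^j\le n}2^j\beta_j^2$. Monotonicity of $\beta$ gives $Q_n\le\Sigma_n\le2Q_n$.

*Proof of the lower bound.* Let $A$ be the power of two in $[4/\alpha,8/\alpha)$. If $Q_n\le1024A$, the claim follows from Proposition 2.1(b), so assume $Q_n>1024A$. We build a random sequence that does not depend on the learner. Its random steps create regret, and its predictable steps are chosen so that no inward rule can win that regret back.

*Step 1: outward steps.* Call a step *outward* if $S_{t-1}$ and $g_t$ are positive multiples of vectors $\theta$ and $\theta'$, respectively, with $\|\theta\|\ge1/2$ and $\|\theta'-\theta\|\le2/A$. For an $\alpha$-inward rule,
$$\langle\theta',v_{t-1}-w_t\rangle\ge(\alpha\|\theta\|-2/A)\,\|v_{t-1}-w_t\|\ge0 .$$
Hence $\langle g_t,w_t\rangle\le\langle g_t,v_{t-1}\rangle$, and (1) gives $Z_t\ge0$.

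*Step 2: cycles.* Fix $j$ with $2^j\ge4A$ and $\beta_j>0$, and an integer $s\ge1$. Let $u_j$ and $e_j$ be the vectors of Proposition 2.2 for a chord attaining $\beta_j$. A *cycle* starts at $yu_j$, where $As\le y\le2^{j-1}s$, and has two parts.

In the first $2s^2$ rounds, run a simple random walk with steps $\pm e_j$, stopped when its displacement reaches $\pm se_j$. Let $Xe_j$ be the final displacement. The variable $X$ is symmetric. The walk has mean exit time $s^2$, so $|X|=s$ with probability at least $1/2$. Every $\langle g_t,w_t\rangle$ has mean zero, and all second differences of $\Phi$ are nonnegative. The expected regret of this part is therefore
$$\mathbb E\,\Phi(yu_j+Xe_j)-\Phi(yu_j)\ge\tfrac14(s-2^{-j}y)\beta_j\ge s\beta_j/8 .$$

In the next $2As$ rounds, move in equal steps to $(y+As)u_j$. Each step equals $\frac12(u_j-\frac X{As}e_j)$, and each position is a positive multiple of $u_j+\xi e_j$ with $|\xi|\le1/A$. These steps have norm at most one and are outward.

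*Step 3: phases.* A *phase* consists of $2^j/(4A)$ consecutive cycles, leading from $2^{j-2}s\,u_j$ to $2^{j-1}s\,u_j$. By Step 2,
$$\text{it lasts at most }2^js^2\text{ rounds and has expected regret at least }\frac{2^js\beta_j}{32A}. \tag{3}$$

*Step 4: turning.* Different phases use different directions, and we connect them by spirals. Let $u,u'$ be unit vectors and let $Y$ be a positive integer. Choose unit vectors $u=q_0,q_1,\dots,q_{4A}=u'$ with $\|q_i-q_{i-1}\|\le1/A$. For each $i$, move from $2^{i-1}Yq_{i-1}$ to $2^iYq_i$ in $3\cdot2^{i-1}Y$ equal steps.

These steps have norm at most one and direction $2q_i-q_{i-1}$. The positions are positive multiples of points of the segment $[q_{i-1},q_i]$, so the steps are outward. Continuing radially, we can get from $Yu$ to $Y'u'$ for any integer $Y'\ge2^{4A}Y$, in at most $3(Y'-Y)$ rounds and with nonnegative regret.

*Step 5: choosing the phases.* Let $m=\lfloor n/8\rfloor$ and $\gamma=\sqrt{\Sigma_m/m}$. Since $4n\ge Q_n>1024A$, we have $m\ge n/16$. The terms of $Q_n$ are nonincreasing, so $\Sigma_m\ge Q_m\ge Q_n/16>64A$. Define
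$$J=\{j:\ 4A\le2^j\le m,\ \beta_j\ge\gamma/2\}.$$
The indices with $2^j<4A$ contribute less than $16A<\Sigma_m/4$ to $\Sigma_m$. Those with $\beta_j<\gamma/2$ contribute less than $2m\gamma^2/4=\Sigma_m/2$. So $J$ carries at least a quarter of $\Sigma_m$.

For $j\in J$ put
$$s_j=\lfloor2\beta_j/\gamma\rfloor,\qquad y_j=2^{j-2}s_j,\qquad n_j=2^js_j^2=16\,y_j^2\,2^{-j}.$$
Then $\beta_j/\gamma\le s_j\le2\beta_j/\gamma$, and hence $m/4\le\sum_{j\in J}n_j\le4m$.

We thin out $J$ to leave room for turning. Group its elements by the value of $\lfloor\log_2y_j\rfloor$ and keep the smallest $j$ in each group. Any $j'$ in the same group has $n_{j'}\le4\cdot2^{j-j'}n_j$, so this keeps at least an eighth of $\sum n_j$. Next keep only the residue class of $\lfloor\log_2y_j\rfloor$ modulo $4A+2$ for which the sum is largest. The remaining set $J'$ satisfies
$$\sum_{j\in J'}n_j\ge\frac m{32(4A+2)},$$
and any two of its values $y_j$ differ by a factor greater than $2^{4A+1}$.

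Run the phases $j\in J'$, with $s=s_j$, in increasing order of $y_j$. Reach the first one radially and connect the others by Step 4. The connections take at most $3\max y_j\le\sum n_j$ rounds, so the total length is at most $8m\le n$. By (3) and $\beta_j\ge\gamma s_j/2$,
$$\mathbb ER_n\ge\frac{\gamma}{64A}\sum_{j\in J'}n_j\ge\frac{\sqrt{m\Sigma_m}}{2048A(4A+2)} .$$
Since $\sqrt{m\Sigma_m}\ge\sqrt{nQ_n}/16$ and $A<8/\alpha$, the lower bound follows. ∎

For the upper bound we use a smoothed support function as a potential, following Abernethy et al. (2014). Its gradient must stay very close to the leader. This is achieved by a double envelope in the sense of Lasry and Lions (1986), which here takes the form of a bonus for variance. For $\gamma>0$ let
$$\Psi(S)=\max_\pi\Bigl\{\langle S,\bar\pi\rangle+\frac1{2\gamma}\mathbb E_{w\sim\pi}\|w-\bar\pi\|^2\Bigr\},$$
where $\pi$ ranges over finitely supported distributions on $\mathcal W$ and $\bar\pi$ is the mean of $\pi$. The maximum is attained because the convex hull of $\{(w,\|w\|^2):w\in\mathcal W\}$ is compact. Let $z(S)$ be the mean of a maximizer.

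We need one more maximum over chords:
$$\eta(x)=\max\{\ell:\ x\cdot\text{depth}\le\ell^2\},\qquad x\in\mathbb R .$$
This function is nonincreasing and equals $\operatorname{diam}\mathcal W$ for $x\le0$.

**Lemma 3.4.** *The function $\Psi$ is 1-Lipschitz and $\Phi\le\Psi\le\Phi+1/(2\gamma)$. Moreover:*

*(a) $\Psi(S+g)\le\Psi(S)+\langle g,z(S)\rangle+\gamma\|g\|^2/2$.*

*(b) $\|z(S)-v\|\le\eta(\gamma\|S\|/2)$ for every leader $v$ of $S$.*

*(c) $\int_0^X\eta\le X^2/(2n)+4Q_n$ for every $X\ge0$.*

*Proof.* The first sentence holds because $\|\bar\pi\|\le1$, the variance lies in $[0,1]$, and point masses are allowed.

Fix $S$ and a maximizer $\pi$ with mean $z=z(S)$. Let $G(w)=\langle S,w\rangle+\|w-z\|^2/(2\gamma)$. The objective at any distribution $\nu$ equals $\mathbb E_\nu G-\|\bar\nu-z\|^2/(2\gamma)$. Mixing $\pi$ with a point mass at $w$ and letting the weight of that mass tend to zero shows that $G(w)\le\mathbb E_\pi G=\Psi(S)$ for all $w\in\mathcal W$. Equality must then hold on the support of $\pi$.

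(a) By the preceding paragraph,
$$\Psi(S+g)\le\Psi(S)+\max_{x\in\mathbb R^d}\Bigl\{\langle g,x\rangle-\frac{\|x-z\|^2}{2\gamma}\Bigr\}=\Psi(S)+\langle g,z\rangle+\frac\gamma2\|g\|^2 .$$

(b) The case $S=0$ is immediate. Otherwise let $w$ be a support point farthest from $v$, and let $\ell=\|w-v\|$. Then $\|z-v\|\le\ell$ and $\|w-z\|\le2\ell$. From $G(w)\ge G(v)$ we get $\langle S,v-w\rangle\le2\ell^2/\gamma$, which implies $\ell\le\eta(\gamma\|S\|/2)$.

(c) Let $x>0$, $\ell=\eta(x)$ and $\delta=\ell/x$, so that $\ell\le\beta(\delta)$. If $\delta\le1/n$, then $\ell\le x/n$. Otherwise let $j\ge0$ be the least integer with $\delta>2^{-j-1}$. Then $2^j\le n$, $\ell\le\beta_j$ and $x<2^{j+1}\beta_j$. In either case
$$\eta(x)\le\frac xn+\sum_{1\le2^j\le n}\beta_j\,\mathbb I(x<2^{j+1}\beta_j).$$
Integrate and use $\Sigma_n\le2Q_n$. ∎

*Proof of the upper bound in Theorem 3.3.* Define
$$\mu(x)=\min\{1,2\eta(x)/\rho\},\qquad\sigma(y)=1-\int_1^2\mu(\gamma y/2-a)\,da,\qquad\phi(y)=\int_0^y\sigma .$$
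The function $\sigma$ takes values in $[0,1]$, is $(\gamma/2)$-Lipschitz, and vanishes for $y\le2/\gamma$. With $S=S_{t-1}$ and $\sigma_t=\sigma(\Psi(S))$, predict
$$w_t=\sigma_t\,z(S).$$

We first check that this rule has the required form. Since $\mu$ is nonincreasing and $\gamma\Psi(S)/2-1\le\gamma\|S\|/2$, Lemma 3.4(b) gives
$$1-\sigma_t\ge\mu(\gamma\|S\|/2)\ge\min\{1,\,2\|z(S)-v_{t-1}\|/\rho\}.$$
Hence $\sigma_t(z(S)-v_{t-1})=(1-\sigma_t)k_t$ for some $k_t\in\frac\rho2B$. So $w_t=\sigma_tv_{t-1}+(1-\sigma_t)k_t$, and the rule is $(\rho/4)$-inward.

Let $P=\phi\circ\Psi$. By Lemma 3.4(a),
$$P(S_t)-P(S_{t-1})\le\sigma_t\bigl(\Psi(S_t)-\Psi(S_{t-1})\bigr)+\gamma/4\le\langle g_t,w_t\rangle+3\gamma/4 .$$
Since $\phi(y)\le(y-2/\gamma)_+$, we have $P\le\Phi$. On $nB$, Lemma 3.4(c) gives
$$\Phi-P\le\Phi-\phi\circ\Phi\le\int_0^n\mu(\gamma y/2-2)\,dy\le\frac4\gamma+\frac4{\rho\gamma}\int_0^{\gamma n/2}\eta\le\frac4\gamma+\frac{n\gamma}{2\rho}+\frac{16Q_n}{\rho\gamma}.$$
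Proposition 2.1(c) and $Q_n\ge4\rho^2$ now bound the regret by
$$\frac{5n\gamma}{4\rho}+\frac{17Q_n}{\rho^2\gamma}.$$
Taking $\gamma=4\sqrt{Q_n/(\rho n)}$ finishes the proof. ∎

**Example 3.5.** Let $\mathcal W$ be a scaled $\ell_p$ ball in a fixed dimension, with $2\le p<\infty$. By Clarkson's inequality, $\mathcal W$ contains a ball of radius $\Omega(\ell^p)$ around the midpoint of any chord of length $\ell$, so the depth of that chord is $\Omega(\ell^p)$. The chords from $(1,0,\dots,0)$ to $((1-x^p)^{1/p},x,0,\dots,0)$ attain this order. Hence $\varepsilon(h)\asymp h^{1/p}$ and $\beta(\delta)\asymp\delta^{1/(p-1)}$. For a polytope, both functions are bounded away from zero. The two theorems give the following exact orders.

| Constraint set | Rescaling rules | Inward rules | All rules |
|---|---|---|---|
| strongly convex | $\sqrt n$ | $\sqrt n$ | $\sqrt n$ |
| $\ell_p$ ball, $2<p<3$ | $n^{1-1/p}$ | $\sqrt n$ | $\sqrt n$ |
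| $\ell_3$ ball | $n^{2/3}$ | $\sqrt{n\log n}$ | $\sqrt n$ |
| $\ell_p$ ball, $3<p<\infty$ | $n^{1-1/p}$ | $n^{1-1/(p-1)}$ | $\sqrt n$ |
| polytope | $n$ | $n$ | $\sqrt n$ |

### 3.3 Other targets: earlier leaders

Averaging the leader with its predecessors can move it almost parallel to the boundary, so Theorem 3.3 does not cover such rules. The next example shows that their dimension-free guarantees are nevertheless no better than those of rescaling.

**Theorem 3.6.** *Let $p\ge2$, $\lambda\in(0,1]$ and $n=2m$ with $\lambda m\ge(1+\log m)^p$. There is a body $\frac1{10}B\subseteq\mathcal W\subseteq B$ in $\mathbb R^{n+1}$ with*
$$\varepsilon(h)\le13\sqrt p\,(h/\lambda)^{1/p}\quad\text{for all }h\ge0,$$
*and a loss sequence on which every rule with $w_t\in\mathcal W\cap\operatorname{span}\{v_1,\dots,v_{t-1}\}$ for all $t\ge2$ has*
$$R_n\ge\frac{n\,(\lambda n)^{-1/p}}{12\sqrt p}.$$

Theorem 3.1 matches this bound up to a factor $O(p)$. For $p=2$ the body is $\Omega(\lambda)$-strongly convex, so $\sqrt{n/\lambda}$ is the optimal dependence on the curvature for these rules in the stated range of $n$. For $2<p<3$ and $\lambda=1$, Theorem 3.3 gives regret $O_p(\sqrt n)$ on the same body. A small ball of targets is then worth more than all earlier leaders together.

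We use a triangular pattern of inner products. Such patterns also govern learning with an offline oracle (Assos et al., 2023). The difficulty here is to place one on a curved surface. The following lemma, proved in the appendix, supplies the vectors.

**Lemma 3.7.** *Under the assumptions of Theorem 3.6, let $\gamma=(\lambda m)^{-1/p}$. There are vectors $a_1,\dots,a_m$ and $y_0,\dots,y_m$ in $\mathbb R^{2m}$ with $\langle a_t,y_s\rangle=\gamma\,\mathbb I(t\le s)$ and*
$$\|a_t\|^2\le p,\qquad\Bigl\|\sum_{i\le t}a_i\Bigr\|\le m\gamma,\qquad\|y_s\|^2\le1+\pi,\qquad\|y_t-y_s\|^2\le(1+\pi p)\gamma^2|t-s|^{2/p}.$$

*Proof of Theorem 3.6.* For $0\le t\le m$ put
$$x_t=\frac13\Bigl(y_t,\ 1-\frac t{2m}\Bigr),\qquad T_t=\Bigl(\sum_{i\le t}a_i,\ m\gamma\Bigr),\qquad u_t=\frac{T_t}{\|T_t\|}.$$
The lemma gives $x_t\in B$, $\|T_t\|\le\sqrt2\,m\gamma$ and $\|x_t-x_s\|\le\sqrt p\,(|t-s|/(\lambda m))^{1/p}$. It also gives
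$$3\langle T_t,x_s\rangle=m\gamma+\gamma\bigl(\min\{s,t\}-s/2\bigr). \tag{4}$$
Consequently $\langle u_t,x_t-x_s\rangle\ge|t-s|/(9m)$ and $\langle u_t,x_t\rangle\ge1/5$.

Let $\kappa=\frac1{10}(2\sqrt p)^{-p}$ and define
$$F_t(w)=\kappa\lambda\|w-x_t\|^p+\langle u_t,w-x_t\rangle,\qquad\mathcal W=\{w\in B:\ F_t(w)\le0\text{ for }0\le t\le m\}.$$
The estimates above show that $\mathcal W$ contains every $x_s$ and the ball $\frac1{10}B$. The constraint $F_t\le0$ makes $x_t$ the unique leader of $T_t$.

To bound $\varepsilon$, take a chord $(u,v,w)$ with length $\ell$ and midpoint $z$, and put $\xi=\frac12\kappa\lambda(\ell/2)^p$. The parallelogram law gives $\|z\|\le1-\ell^2/8\le1-\xi$. Since $p\ge2$, it also gives
$$\bigl\|\tfrac{a+b}2\bigr\|^p+\bigl\|\tfrac{a-b}2\bigr\|^p\le\tfrac12\bigl(\|a\|^p+\|b\|^p\bigr)$$
for all vectors $a,b$, whence $F_t(z)\le-2\xi$. Each $F_t$ is 2-Lipschitz on $B$, so $z+\xi u\in\mathcal W$. The depth $2\langle u,v-z\rangle$ is therefore at least $2\xi$. This yields $\varepsilon(h)\le2(h/(\kappa\lambda))^{1/p}\le13\sqrt p\,(h/\lambda)^{1/p}$.

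The sequence begins with $m$ radial steps $(0,\gamma)/\sqrt p$, which contribute nonnegative regret. It continues with $g_{m+t}=(a_t,0)/\sqrt p$, so that $S_{m+t}=T_t/\sqrt p$. The leaders available in round $m+t$ are $x_0,\dots,x_{t-1}$, and all of them are orthogonal to $g_{m+t}$. By (4),
$$R_n\ge\frac{\Phi(T_m)-\Phi(T_0)}{\sqrt p}=\frac{m\gamma}{6\sqrt p}\ge\frac{n(\lambda n)^{-1/p}}{12\sqrt p}. \qquad∎$$

## 4 Adaptive algorithms and easy data

FTSL is attractive because it also performs well on easy data. The rules of Section 3 acquire this property through a single switch, an idea taken from Banerjee et al. (2024).

**Proposition 4.1.** *Let $U$ be the upper bound of Theorem 3.1 or Theorem 3.3. Some rule in the corresponding class satisfies $R_n\le\min\{2R_n^{\rm FTL},\,2U+2\}$ on every sequence, where $R_n^{\rm FTL}$ is the regret of FTL.*

*Proof.* Follow the leader up to the first round $\tau$ with $R_\tau>U$, and then use the rule from the theorem, still evaluated at the full sum $S_{t-1}$. If there is no such round, $R_n=R_n^{\rm FTL}\le U$. Otherwise Proposition 2.1(c) gives $R_n\le R_\tau+U$. The increments of FTL lie in $[0,2]$, so $U<R_\tau\le\min\{R_n^{\rm FTL},U+2\}$. ∎

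Suppose that $\|S_t\|\ge Lt$ for all $t$. Applying (1) in both directions shows that FTL has $Z_t\le\|v_t-v_{t-1}\|\le\beta(1/(Lt))$. On a $\lambda$-strongly convex set this sums to $2(1+\log n)/(\lambda L)$, the bound of Huang et al. (2017). With Corollary 3.2 and Proposition 4.1, we conclude that rescaling attains both guarantees of FTSL exactly when $\mathcal W$ is strongly convex.

On an $\ell_p$ ball with $p>2$, the same sum is $O(n^{1-1/(p-1)})$, the rate of Kerdreux et al. (2021). No inward correction improves it.

**Proposition 4.2.** *Let $0<\alpha\le\rho/4$ and $n\ge128/\alpha$. Every $\alpha$-inward rule has expected regret at least $\alpha n\beta(1/n)/1024$ on some sequence with $\|S_t\|\ge t/32$ for all $t$.*

*Proof.* We may assume $\beta(1/n)>0$. Choose $j$ with $n/4<2^j\le n/2$. Move to $2^{j-2}u_j$ by radial unit steps and run one phase with $s=1$. From then on $\|S_t\|\ge2^{j-2}-1\ge n/32$, and (3) gives the regret. ∎

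## 5 Conclusion

The success of shrinkage on the ball is a consequence of curvature, and we have determined how much curvature is needed. For $O(\sqrt n)$ regret, a fixed interior target requires strong convexity, while a moving target requires $\sum_t\beta(1/t)^2<\infty$. Beyond this threshold, an optimal algorithm must sometimes move the leader almost parallel to the boundary.

Our bounds are tight in $n$ for each body, but we have not determined their best dependence on $\rho$ and $\alpha$. The example of Theorem 3.6 uses a dimension that grows with $n$, and it does not cover leaders of restarted or perturbed sums.

## A Appendix: Technical results

### A.1 Proof of Lemma 3.7

We factor the triangular matrix of ones using a weight in the Fourier domain. A logarithmic loss in such factorizations is classical (Kwapień and Pełczyński, 1970), and it explains the assumption $\gamma(1+\log m)\le1$. The points $y_s$ lie on a helix of the kind studied by von Neumann and Schoenberg (1941).

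Regard the complex space $L^2([-\pi,\pi],d\omega/2\pi)$ as a real Hilbert space, and put
$$\psi(\omega)=\frac1{m\gamma^2}+\min\Bigl\{|\omega|^{1-2/p},\frac{|\omega|}\gamma\Bigr\},\qquad E_k(\omega)=\sum_{j=1}^k\exp(ij\omega),$$
$$a_t=\psi^{-1/2}\exp(it\omega),\qquad y_s=\gamma\,\psi^{1/2}E_s .$$
Since $y_0=0$, these vectors span a real space of dimension at most $2m$. Orthogonality of the exponentials gives $\langle a_t,y_s\rangle=\gamma\,\mathbb I(t\le s)$ and $\|E_k\|^2=k$. We also use $|E_k(\omega)|\le\min\{k,\pi/|\omega|\}$.

First,
$$\|a_t\|^2\le\frac1\pi\int_0^\pi\Bigl(\omega^{2/p-1}+\frac1{1/(m\gamma^2)+\omega/\gamma}\Bigr)d\omega\le\frac p2+\frac\gamma\pi\log(1+\pi m\gamma)\le p .$$

Second, $1/\psi\le m\gamma^2$ gives $\|\sum_{j\le t}a_j\|^2\le tm\gamma^2\le(m\gamma)^2$.

Third, for $s\ge1$, splitting the integral at $\pi/s$ gives
$$\|y_s\|^2\le\frac sm+\frac\gamma\pi\int_0^\pi\min\{s,\pi/\omega\}^2\,\omega\,d\omega\le1+\pi\gamma\bigl(\tfrac12+\log s\bigr)\le1+\pi .$$

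Finally, for $k=|t-s|\ge1$ we have $|E_t-E_s|=|E_k|$, and splitting at $\pi/k$ gives
$$\|y_t-y_s\|^2\le\frac km+\frac{\gamma^2}\pi\int_0^\pi\min\{k,\pi/\omega\}^2\,\omega^{1-2/p}\,d\omega\le\frac km+\pi\Bigl(1+\frac p2\Bigr)\gamma^2k^{2/p}.$$
The last claim follows because $1+p/2\le p$ and $k/m\le(k/m)^{2/p}\le\gamma^2k^{2/p}$. ∎

## References

- J. Abernethy, P. Bartlett, A. Rakhlin and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. *COLT*, 2008.
- J. Abernethy, K. Lai, K. Levy and J.-K. Wang. Faster rates for convex-concave games. *COLT*, 2018.
- J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
- V. Aggarwal. Sharp oracle–regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
- A. Assos, I. Attias, Y. Dagan, C. Daskalakis and M. Fishelson. Online learning and solving infinite games with an ERM oracle. *COLT*, 2023.
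- S. Banerjee, A. Bhatt and C. L. Yu. The SMART approach to instance-optimal online learning. *COLT*, 2024.
- R. Huang, T. Lattimore, A. György and Cs. Szepesvári. Following the leader and fast rates in linear prediction: Curved constraint sets and other regularities. arXiv:1702.03040, 2017. Journal version in *JMLR* 18, 2017.
- T. Kerdreux, A. d'Aspremont and S. Pokutta. Projection-free optimization on uniformly convex sets. *AISTATS*, 2021.
- S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica* 34, 1970.
- J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics* 55, 1986.
- Z. Mhammedi. Exploiting the curvature of feasible sets for faster projection-free online learning. arXiv:2205.11470, 2022.
- M. Molinaro. Curvature of feasible sets in offline and online optimization. arXiv:2002.03213, 2020.
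- N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. *NIPS*, 2011.
- T. Tsuchiya and S. Ito. Fast rates in stochastic online convex optimization by exploiting the curvature of feasible sets. *NeurIPS*, 2024.
- J.-P. Vial. Strong convexity of sets and functions. *Journal of Mathematical Economics* 9, 1982.
- J. von Neumann and I. J. Schoenberg. Fourier integrals and metric geometry. *Transactions of the AMS* 50, 1941.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
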